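# The Generalisation Cost of Group Averaging for Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Elesedy and Zaidi proved that, on a task with a compact symmetry group, averaging a non-symmetric predictor over the group strictly lowers its squared error. We determine what remains of this guarantee for classification error. Averaging can multiply the error of a linear classifier by one plus the dimension of the anti-symmetric subspace, and by no more. The damage also occurs for classifiers produced by standard training. On noiseless invariant tasks in dimension $d$, the maximum-margin classifier needs $O(d)$ examples, whereas its group average can need $\Omega(d^2)$. We give upper and lower bounds on the worst-case learning curve of the averaged classifier. They agree up to universal constants for all $n\ge d^3$ and up to one logarithm for every $n$.

## 1 Introduction

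A simple way to use a known symmetry is to train an unconstrained model and then average it over the group. Elesedy and Zaidi (2021) showed that, if the inputs and the target are invariant, this step lowers the squared error by the squared norm of the model's anti-symmetric part (their Lemma 6). For minimum-norm least squares with Gaussian inputs they computed the expected gain exactly (their Theorem 7). It is proportional to $\dim A$, where $A$ is the space of linear predictors that average to zero. They offered the general result as an explanation for the success of test-time augmentation.

Test-time augmentation is mostly applied to classifiers, so it is natural to ask whether the guarantee can be strengthened from squared error to accuracy. Even if averaging hurts some contrived predictors, one might expect it to help trained ones, or at least to preserve their sample complexity.

We show that neither is true. We study the direct counterpart of the least-squares procedure: fit the maximum-margin classifier, which is the limiting direction of gradient descent on the logistic loss (Soudry et al., 2018), and average it over the group. The quantity $\dim A$, which measures the benefit in regression, now measures the worst-case cost.

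### 1.1 Our Contributions

Write $\mathbb R^d=S\oplus A$ for the decomposition into invariant and anti-symmetric predictors, and let $s=\dim S$ and $a=\dim A$. Our main result is Theorem 3. For $s\ge5$ and $n\ge sa^2$ it gives the last row of the following table. The first two rows are classical.

| Learner | Worst-case expected error from $n$ examples |
|---|---|
| Maximum margin within $S$ | at most $s/(n+1)$ |
| Maximum margin, ignoring the symmetry | at most $d/(n+1)$ |
| Maximum margin, then averaging | $\Theta\big(\frac an\min\{d,\ s\log(2+n/s)\}\big)$ |

Three consequences of our results are worth stating separately.

- Averaging can take the expected error of a trained classifier from $o(1)$ to $1-o(1)$. This happens for minimum-norm least squares as well (Example 2).
- If $s=a$, the averaged classifier can have constant error after about $d^2/4$ examples. By then the unaveraged classifier has error $O(1/d)$ (Proposition 4).
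- Even if $s=5$, so that the output lies in a five-parameter family, the worst-case error is $\Theta(d^2/n)$ for large $n$.

In all our lower bounds the label is an exactly linear, invariant function of the input. The lemma of Elesedy and Zaidi therefore applies, and the squared error strictly falls whenever the classification error rises. Two of our upper bounds extend to equivariant multiclass models (Theorem 8).

## 2 Related Work

**Averaging and generalisation.** Lyle et al. (2020) show that feature averaging cannot increase a convex risk. Their Appendix B.2 gives a hand-built predictor for which this fails under the zero-one loss, and is the closest precursor of this paper. It involves no learning algorithm and gives no rates. Mei et al. (2021) show that symmetrising a trained kernel regressor can fall well short of invariant training, although there it does no harm. Tahmasebi and Weber (2026) study the cost of symmetrising at test time relative to the size of the group. Lawrence et al. (2025) examine what happens when the input distribution is not invariant, whereas ours is always exactly invariant. Shao et al. (2022) study PAC learning with augmentation at training time. We know of no earlier result in which averaging worsens the order of a standard learner's sample complexity.

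**Linear classifiers.** The group invariance theorem of Minsky and Papert (1969) says that averaging a perceptron with no errors on an invariant task produces another with no errors. Proposition 1 is a quantitative version. The bound $d/(n+1)$ is due to Vapnik and Chervonenkis (1974). Bousquet et al. (2020) show that the maximum-margin classifier also avoids the logarithmic factor of general VC bounds with high probability. Our lower bound shows that averaging brings a logarithm back.

**Random convex hulls.** Our upper bound needs the origin to lie in the convex hull of a few random orbit points. Wendel (1962) treated the group $\{\pm1\}$. The general depth bound of Hayakawa et al. (2021) would require order $a^2$ points here, and Lemma 6 requires $O(a\log a)$. Its proof combines a rescaling in the manner of Forster (2002) and Cohen et al. (2015) with the $\ell_1$ sampling argument of Talagrand (1990) and Cohen and Peng (2015). Rescaling followed by sampling has also been used for Tverberg partitions (arXiv:2612.19446), and we claim no novelty for that mechanism.

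## 3 Preliminaries

**Notation.** A compact group $\mathcal G$, with Haar probability measure $\lambda$, acts continuously and orthogonally on $\mathbb R^d$. For $w\in\mathbb R^d$ put
$$\bar w=\int_{\mathcal G}gw\,d\lambda(g),\qquad w^\perp=w-\bar w .$$
These are the orthogonal projections of $w$ onto the fixed subspace $S$ and its complement $A$. Averaging the score $\langle w,x\rangle$ over the orbit of $x$ gives $\langle\bar w,x\rangle$. We assume $s,a\ge1$. The symbols $\lesssim$, $\gtrsim$ and $\Theta$ hide universal constants. The cyclic group $C_m$ acts on $\mathbb R^m$ by shifting coordinates.

**Invariant tasks.** An *invariant task* is a distribution of $(X,Y)\in\mathbb R^d\times\{\pm1\}$ with two properties: $(gX,Y)$ has the law of $(X,Y)$ for every $g$, and some $\theta\in S$ satisfies $Y\langle\theta,X\rangle>0$ almost surely. With $Z=YX$, the classification error of $w$ is
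$$R(w)=\mathbb P(\langle w,Z\rangle\le0).$$
To construct a task we specify an invariant law for $Z$, take an independent uniform sign $Y$, and set $X=YZ$. Every construction below has $\langle\theta,Z\rangle=1$, so that $Y=\langle\theta,X\rangle$. The lower bounds count only strictly negative scores, so they do not depend on how ties are broken.

**The learner.** Given i.i.d. examples $Z_1,\dots,Z_n$, the maximum-margin classifier is
$$w_n=\operatorname{argmin}\{\|w\|:\langle w,Z_i\rangle\ge1\text{ for all }i\}.$$
We study
$$\mathcal E(n,s,a)=\sup\mathbb E\,R(\bar w_n),$$
where the supremum is over all group actions with $\dim S=s$ and $\dim A=a$, and all invariant tasks. As usual in distribution-free bounds, the task may depend on $n$.

The function $\mathcal E$ is non-decreasing in $s$ and $a$. Indeed, we may append coordinates on which $X$ vanishes and on which an extra factor $C_2$ acts trivially or by negation.

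## 4 Averaging a Fixed Classifier

We begin with the largest factor by which averaging can increase the error.

**Proposition 1.** On every invariant task and for every $w$, we have $R(\bar w)\le(a+1)R(w)$.

*Proof.* The orbit of $w$ is a compact subset of the $a$-dimensional affine space $\bar w+A$, and $\bar w$ lies in its convex hull. By Carathéodory's theorem, $\bar w$ is a convex combination of some $g_0w,\dots,g_aw$. If $\langle\bar w,z\rangle\le0$ then $\langle g_jw,z\rangle\le0$ for some $j$. Invariance gives $R(g_jw)=R(w)$, and a union bound finishes the proof. ∎

The factor is attained by trained classifiers.

**Example 2 (One unseen coordinate).** Let $m\ge2$ and let $C_m$ act on the first factor of $\mathbb R^m\times\mathbb R$, so that $s=2$ and $a=m-1$. Let $Z=(0,1)$ with probability $1-p$, and $Z=(e_j,-m)$ with probability $p/m$ for each $j$. The target is $\theta=((m+1)\mathbf 1,1)$.

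Let $J$ be the set of sampled indices $j$, and let $U=m-|J|$. The point $(0,1)$ is sampled except with probability $p^n$. When it is, the constraints on $w=(v,t)$ are $t\ge1$ and $v_j\ge1+mt$ for $j\in J$. Hence
$$w_n=((m+1)\mathbf 1_J,\,1).$$
All constraints are tight, so this is also the minimum-norm least-squares fit to the labels. Its average gives every $(e_j,-m)$ the score $1-(m+1)U/m$. Therefore
$$R(w_n)=pU/m,\qquad R(\bar w_n)=p\,\mathbb 1\{U\ge1\}.$$

We have $\mathbb EU=m(1-p/m)^n\ge me^{-2np/m}$. The events that different indices are missed are negatively correlated, so $\operatorname{Var}U\le\mathbb EU$ and $\mathbb P(U=0)\le1/\mathbb EU$. In particular, $\mathbb P(U=0)\le m^{-1/2}$ when $np\le\frac14m\log m$. We draw three conclusions.

1. Fix $m$, take $p=1/4$ and let $n\to\infty$. Both $\mathbb P(U\ge2)$ and $p^n$ are $o(\mathbb EU)$, so $\mathbb ER(\bar w_n)/\mathbb ER(w_n)\to a+1$.
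2. Take $p=1-m^{-1/2}$ and $n=\lfloor\frac14m\log m\rfloor$, and let $m\to\infty$. Then $\mathbb ER(w_n)\le e^{-np/m}+p^n\to0$, while $\mathbb ER(\bar w_n)\to1$.
3. Take $p=\frac14\min\{1,m\log m/n\}$. Then $\mathbb ER(\bar w_n)\ge p(1-m^{-1/2}-p^n)\ge p/24$, so
$$\mathcal E(n,2,a)\gtrsim\min\{1,\ a\log a/n\}.\tag{1}$$

## 5 Generalisation Cost of Averaging

Example 2 attains the worst ratio only when the error is already exponentially small, and it raises the sample complexity by just a logarithm. We now show that the sample complexity itself can grow by a factor of order $a$.

### 5.1 Classification with Invariant Target

**Theorem 3.** For all $n\ge1$, $s\ge5$ and $a\ge1$, with $d=s+a$,
$$\mathcal E(n,s,a)\gtrsim\min\Big\{1,\ \frac{ad}n,\ \frac an\Big(s\log\Big(2+\frac n{as}\Big)+\log a\Big)\Big\},$$
$$\mathcal E(n,s,a)\lesssim\min\Big\{1,\ \frac{ad}n,\ \frac{as}n\log\Big(2+\frac ns\Big)\Big\}.$$
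The lower bound holds already for finite abelian groups and finitely supported tasks with $Y=\langle\theta,X\rangle$.

The two bounds agree up to universal constants if $s\ge a$, and also if $n\ge sa^2$. Since $\log(2+n/s)\le\log(2+n/(as))+\log a$, their ratio is always $O(\min\{s,\log 2a\})$.

The proof uses two further constructions and one uniform bound. The first construction already gives quadratic sample complexity. A single rare example, the *trigger*, singles out one of $m$ positions. Any orbit that is not sampled at that position is then misclassified in its entirety after averaging.

**Proposition 4.** For $s\ge3$,
$$\mathcal E(n,s,a)\ge\frac1{4e}\min\Big\{1,\frac{(s-2)(a+1)}n\Big\}.$$

*Proof.* Put $m=a+1$, $K=s-2$ and $L=18m^2\sqrt K$. Let $C_m$ act on the middle factor of $\mathbb R\times\mathbb R^m\times\mathbb R^K$. The law of $Z$ has the following atoms:

- the triggers $T_i=\frac1m(1,\mathbf 1-e_i,0)$ for $i\le m$, each of mass $1/(2mn)$;
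- the points $z_{b,j}=(1-2m,\,2me_j,\,Le_b)$ for $b\le K$ and $j\le m$, each of mass $p=1/(2\max\{n,mK\})$;
- the point $(1,0,0)$, with the remaining mass.

This law is invariant, and $\theta=(1,\mathbf 1,0)$ gives every atom the score $1$.

Fix $b$. Consider the event that exactly one example is a trigger, say $T_i$, and that $z_{b,i}$ is not sampled. Its probability is $\frac12(1-\frac1{2n}-p)^{n-1}\ge\frac1{2e}$. We show that on this event $\bar w_n$ misclassifies all of $z_{b,1},\dots,z_{b,m}$.

Let $w^0=mT_i$, so that $\|w^0\|^2=m$. Let $z_j=(1-2m,2me_j,0)$. Then $\langle w^0,z_j\rangle$ equals $1$ for $j\ne i$ and $1-2m$ for $j=i$, so its mean over $j$ is $-1$.

The vector $w^0+(0,0,\frac{2m}L\mathbf 1)$ is feasible, and the trigger forces $\langle w_n,w^0\rangle\ge m$. Hence
$$\|w_n-w^0\|^2\le\|w_n\|^2-m\le4m^2K/L^2 .$$
As $\|z_j\|\le3m$, we obtain $|\langle w_n-w^0,z_j\rangle|\le\frac13$ for every $j$.

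Let $r_b$ be the $b$th coordinate of the last block of $w_n$. It appears only in constraints $\langle w_n,z_j\rangle+Lr_b\ge1$ with $j\ne i$, and in these $\langle w_n,z_j\rangle\ge\frac23$. Minimality of the norm gives $Lr_b\le\frac13$. Thus
$$\langle\bar w_n,z_{b,j}\rangle=\frac1m\sum_{j'}\langle w_n,z_{j'}\rangle+Lr_b\le-1+\tfrac13+\tfrac13<0 .$$
Summing over $b$ gives $\mathbb ER(\bar w_n)\ge mKp/(2e)$. ∎

Proposition 4 spends one invariant coordinate on each damaged orbit. The second construction damages order $h$ orbits with only two invariant coordinates. It arranges the orbits in a tree of depth $h$, and uses the optimisation problem itself to trace a path along which many orbits are unsampled at the trigger's position.

**Proposition 5.** Let $m\ge2$ and $K,h\ge1$ be integers with $Kh\le m$, and let $n\ge41mK3^h$. Then
$$\mathcal E(n,\ 2K+3,\ m+2Kh)\ge\frac{mKh}{60n}.$$

The proof is in Appendix B.1. For the upper bound we need to know that an anti-symmetric predictor cannot be correct on many randomly transformed points.

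**Lemma 6.** Let $x_1,\dots,x_N\in A$ be fixed and let $g_1,\dots,g_N\sim\lambda$ be independent. Then
$$\mathbb P\big(\exists v:\ \langle v,g_ix_i\rangle>0\text{ for all }i\big)\le16N\exp\Big(-\frac N{2500a}\Big).$$

This is proved in Appendix B.2. It yields a bound for every classifier that fits the data.

**Proposition 7.** Let $n\ge s$ and $\delta\in(0,1)$. On any invariant task, with probability at least $1-\delta$, every $w$ that classifies all $n$ examples correctly satisfies
$$R(\bar w)\lesssim\frac an\Big(s\log\frac{en}s+\log\frac1\delta\Big).$$

*Proof.* Put $\Gamma=(2en/s)^s\ge n$ and $N=\lceil2500a\log(32n\Gamma/\delta)\rceil$. If $N>n$ the claim is trivial, so assume $N\le n$.

By invariance we may take the sample to be $g_1Z_1,\dots,g_nZ_n$ with independent $g_i\sim\lambda$. Condition on the $Z_i$. The training errors of $\bar w$ form the set
$$I(w)=\{i:\langle\bar w,Z_i\rangle\le0\}.$$
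This set does not depend on the $g_i$, and by Fact A it takes at most $\Gamma$ values as $w$ varies.

Since $\langle w,g_iZ_i\rangle=\langle\bar w,Z_i\rangle+\langle w^\perp,g_iZ_i^\perp\rangle$, any $w$ without training errors has $\langle w^\perp,g_iZ_i^\perp\rangle>0$ for all $i\in I(w)$. Apply Lemma 6 to the first $N$ elements of each possible set of size at least $N$. Outside an event of probability $16N\Gamma e^{-N/(2500a)}\le\delta/2$, every such $w$ has $|I(w)|<N$.

Fact A, with confidence parameter $\delta/2$, now gives $R(\bar w)\le(2N+4\log(8\Gamma/\delta))/n$. ∎

*Proof of Theorem 3.*

**Upper bound.** Proposition 1 and Lemma 9 give $\mathcal E\le(a+1)d/(n+1)$. For $n\ge s$, integrating Proposition 7 over $\delta$ gives the third term. For $n<s$ that term exceeds $\log2$, so there is nothing to prove.

**Lower bound.** Put $\Lambda=\log(2+n/(as))$. By (1) and monotonicity, it suffices to show
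$$\mathcal E\gtrsim\min\{1,\ ad/n,\ as\Lambda/n\}.$$
If $a\le4s$ or $n\le123as$, this follows from Proposition 4. Otherwise set
$$m=\lceil a/2\rceil,\qquad K=\Big\lfloor\frac{s-3}2\Big\rfloor,\qquad h=\Big\lfloor\min\Big\{\frac a{4s},\ \log_3\frac n{41as}\Big\}\Big\rfloor\ge1 .$$
Then $s/6\le K\le s/2$ and $2K+3\le s$. Also $Kh\le m$, $m+2Kh\le a$ and $41mK3^h\le n$. Since $h\gtrsim\min\{a/s,\Lambda\}$, Proposition 5 gives $\mathcal E\gtrsim\frac an\min\{a,s\Lambda\}$. Finally, $a\ge\frac45d$ in this case. ∎

### 5.2 Classification with Equivariant Target

Suppose now that there are $k$ classes. Let $\mathcal G$ act on inputs through an orthogonal representation $\phi$ and on classes through a permutation representation $\psi$, and let $(gX,gY)$ have the law of $(X,Y)$. A matrix $W\in\mathbb R^{d\times k}$ is *correct* on $(X,Y)$ if the $Y$th entry of $W^\top X$ is strictly the largest. Let $R(W)$ be the probability that it is not.

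The group acts orthogonally on matrices by $gW=\phi(g)W\psi(g)^{-1}$. The average $\overline W$ under this action is the intertwining average of Elesedy and Zaidi. Its range and kernel have dimensions
$$s=(\chi_\psi|\chi_\phi),\qquad a=dk-(\chi_\psi|\chi_\phi),$$
where $(\chi_\psi|\chi_\phi)=\int\operatorname{Tr}\psi(g)\operatorname{Tr}\phi(g)\,d\lambda(g)$. We again assume $s,a\ge1$.

**Theorem 8.** Every $W$ satisfies $R(\overline W)\le(a+1)R(W)$. If $n\ge s$, then with probability at least $1-\delta$ every $W$ that is correct on all $n$ examples satisfies
$$R(\overline W)\lesssim\frac an\Big(s\log\frac{enk}s+\log\frac1\delta\Big).$$

*Proof.* The matrix $W$ is correct exactly when it has positive Frobenius inner product with each of the $k-1$ matrices $X(e_Y-e_j)^\top$, $j\ne Y$. Applying $g$ to these matrices gives the corresponding matrices for $(gX,gY)$. So $R(gW)=R(W)$, and the correct matrices for each example form a convex set. These are the only properties used in Proposition 1.

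For the second claim, repeat the proof of Proposition 7 with $\Gamma=(2enk/s)^s$ and $Z_{ij}=X_i(e_{Y_i}-e_j)^\top$. There are at most $\Gamma$ possibilities for the set of pairs $(i,j)$, $j\neq Y_i$, with $\langle\overline W,Z_{ij}\rangle\le0$. Each possibility determines the set of training errors and, for each error $i$, a first offending class $j(i)$. Apply Lemma 6 to the vectors $Z_{i,j(i)}^\perp$. The number of error patterns on $2n$ examples is also at most $\Gamma$, so Fact A applies as before. ∎

## 6 Avoiding the Cost

### 6.1 Three Safeguards

**Invariant training.** Lemma 9, applied within $S$, gives expected error at most $s/(n+1)$. Our lower bounds thus concern imposing the symmetry after training.

**Voting.** If the majority vote of $w$ over an orbit is wrong, then $w$ errs on at least half of that orbit. By Markov's inequality the vote has error at most $2R(w)$. Theorem 3 therefore separates voting from score averaging by a factor of order $d$.

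**A large margin.** Suppose $\|X\|\le1$ and the task has margin $\gamma$. Let $\alpha_i$ be the dual variables for $n+1$ examples. The standard leave-one-out inequality bounds the hinge loss on the omitted example $i$ by $\alpha_i$ (Jaakkola and Haussler, 1999), and $\sum_i\alpha_i\le\gamma^{-2}$. Averaging cannot increase a convex risk, so $\mathbb ER(\bar w_n)\le1/(\gamma^2(n+1))$. Small margins are therefore necessary for our lower bounds. The margins in Example 2 and Proposition 4 are inverse polynomial in $d$, while we make no attempt to control the margin in Proposition 5.

### 6.2 Open Questions

**The remaining logarithm.** When $1\ll s\ll a$ and $n<sa^2$, the bounds of Theorem 3 can differ by a factor of order $\log a$. We have not closed this gap.

**Specific representations.** The quantity $\mathcal E$ is a worst case over group actions with given dimensions. Which further properties of a representation determine its own learning curve?

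## Appendix A Useful Facts

**Fact A** (Sauer's lemma and relative deviations; see Boucheron et al., 2005, Theorem 5.1). For $N\ge s$, homogeneous halfspaces with normals in an $s$-dimensional space cut out at most $(eN/s)^s$ subsets of any $N$ points. If a class of events cuts out at most $\Gamma$ subsets of any $2n$ points, then with probability at least $1-\delta$ every event $E$ in the class satisfies
$$\mathbb P(E)\le2\mathbb P_n(E)+4\log(4\Gamma/\delta)/n,$$
where $\mathbb P_n$ is the empirical measure.

**Fact B** (Matrix Chernoff bound; Tropp, 2012). Let $u_i\in\mathbb R^r$ be independent, with $\|u_i\|^2\le\alpha$ and $\sum_i\mathbb Eu_iu_i^\top=I$. Then $\sum_iu_iu_i^\top\succeq\frac12I$ except with probability at most $re^{-1/(8\alpha)}$.

**Fact C** (Contraction; Ledoux and Talagrand, 1991, Theorem 4.12). Let $T\subset\mathbb R^N$ be bounded, let $\varphi$ be $L$-Lipschitz with $\varphi(0)=0$, and let the $\sigma_i$ be independent uniform signs. For $\tau>0$,
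$$\mathbb E\exp\Big(\frac\tau{2L}\sup_{\xi\in T}\Big|\sum_i\sigma_i\varphi(\xi_i)\Big|\Big)\le\mathbb E\exp\Big(\tau\sup_{\xi\in T}\Big|\sum_i\sigma_i\xi_i\Big|\Big).$$

**Fact D** (Hoffman, 1952). The distance from $x$ to a non-empty polyhedron $\{y:My\le b\}$ is at most $C_M\|(Mx-b)_+\|$, where $C_M$ does not depend on $b$ or $x$.

The next two lemmas are standard, and we include their short proofs.

**Lemma 9.** On any linearly separable task in $\mathbb R^d$, $\mathbb ER(w_n)\le d/(n+1)$.

*Proof.* Draw $n+1$ examples. By the optimality conditions and the conic Carathéodory theorem, $w_{n+1}$ is a non-negative combination of at most $d$ examples with score exactly $1$. Deleting any other example preserves the optimality conditions, so the deleted example is still classified correctly. Exchangeability gives the bound. ∎

**Lemma 10.** Let $P$ be a non-empty polyhedron of vectors $p=(p_1,p_2,p_3)$, split into three blocks. Let $p^*$ be obtained by minimising $\|p_1\|$, then $\|p_2\|$, then $\|p_3\|$ over $P$. Let $p^\epsilon$ minimise $\|p_1\|^2+\epsilon\|p_2\|^2+\epsilon^2\|p_3\|^2$ over $P$. Then $p^\epsilon\to p^*$ as $\epsilon\to0$.

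*Proof.* Suppose inductively that the blocks before the $j$th converge. By Fact D there are points $q^\epsilon\in P$ that agree with $p^\epsilon$ on those blocks and tend to $p^*$. Comparing objective values gives
$$\|p_j^\epsilon\|^2\le\|q_j^\epsilon\|^2+O(\epsilon)=\|p_j^*\|^2+o(1).$$
The projection of $P$ onto the first $j$ blocks is a polyhedron, and hence closed. So every limit point of $p_j^\epsilon$ is feasible for the $j$th minimisation and has norm at most $\|p_j^*\|$. By strict convexity it equals $p_j^*$. ∎

## Appendix B Additional Proofs

### B.1 Proof of Proposition 5

We construct a tree of quadratics, then a linear programme that selects a path in the tree, and finally a task on which the maximum-margin classifier solves $K$ copies of that programme. Throughout, $\eta=1/(2m-1)$.

#### B.1.1 A tree of quadratics

A *node* is a word $u$ of length $|u|\le h$ in the letters $\{0,-,+\}$. Words of length $h$ are *leaves* and the others are *internal*. We write $u|\ell$ for the prefix of length $\ell$ and $u_\ell$ for the $\ell$th letter. Each letter carries three constants:

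| $\omega$ | $0$ | $-$ | $+$ |
|---|---|---|---|
| $\kappa_\omega$ | $7/2$ | $5$ | $7$ |
| $\beta_\omega=(2\kappa_\omega-7)/5$ | $0$ | $3/5$ | $7/5$ |
| $\gamma_\omega$ | $0$ | $1$ | $7$ |

For a small $\delta>0$ let $\rho(\xi)=\xi-\frac75+4\delta\xi^2$. Starting from $Q_\emptyset(x)=\frac54x^2$, define recursively
$$x_u=\operatorname{argmin}Q_u,\qquad\rho_u(x)=\rho\Big(\frac{x-x_u}{\delta^{|u|}}\Big),\qquad Q_{u\omega}=Q_u-\delta^{2|u|}\kappa_\omega\rho_u .$$

**Lemma 11.** For sufficiently small $\delta$, every $Q_u$ is strictly convex and distinct leaves have distinct minimisers. Moreover, for each leaf $\pi$ and each $\ell<h$:

1. $|\rho_{\pi|\ell}(x_\pi)-\beta_{\pi_{\ell+1}}|\le\eta/10$;
2. $\rho_u(x_\pi)\ge2$ for every node $u\ne\pi|\ell$ of length $\ell$.

*Proof.* Implied constants in this proof may depend on $h$. The leading coefficient of $Q_u$ is $\Lambda_u=\frac54-O(\delta)$. In the variable $\xi=(x-x_u)/\delta^{|u|}$,
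$$Q_{u\omega}=\text{constant}+\delta^{2|u|}(\Lambda_{u\omega}\xi^2-\kappa_\omega\xi).$$
Hence $x_{u\omega}=x_u+\delta^{|u|}\kappa_\omega/(2\Lambda_{u\omega})$. It follows that every node $u'$ beginning with $u\omega$ satisfies
$$x_{u'}=x_u+\delta^{|u|}\big(\tfrac25\kappa_\omega+O(\delta)\big).$$
This gives the first item.

The numbers $\frac25\kappa_\omega$ differ pairwise by at least $\frac35$. So two nodes that diverge after a common prefix of length $j$ have minimisers at least $\delta^j/2$ apart, and in particular distinct leaves have distinct minimisers. In the second item $j\le\ell-1$, so the argument $\xi$ of $\rho$ has $|\xi|\ge1/(2\delta)$. Then $\rho(\xi)\ge|\xi|-\frac75\ge2$. ∎

Fix such a $\delta$. Put $r_\pi=(x_\pi,x_\pi^2)$, and let $\Pi\subset\mathbb R^2$ be the convex polygon with these $3^h$ vertices. We identify a quadratic $c_0+c_1x+c_2x^2$ with the affine function $c_0+c_1r_1+c_2r_2$ of $r\in\mathbb R^2$. Comparing values at the vertices shows that $r_\pi$ is the unique minimiser of $Q_\pi$ on $\Pi$.

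#### B.1.2 A linear programme that selects a path

A *marking* is a set $\mathcal M$ of pairs $(u,\sigma)$, with $u$ internal and $\sigma=\pm1$. It determines a leaf $\pi(\mathcal M)$ as follows. Start at the root. From $u$, move to $u+$ if $(u,+1)$ is marked, to $u-$ if only $(u,-1)$ is marked, and to $u0$ if neither is.

Take variables $r\in\mathbb R^2$ and $y,q\in\mathbb R^h$, the latter indexed by $0\le\ell<h$. Consider minimising
$$F(r,y,q)=Q_\emptyset(r)+\sum_{\ell<h}\delta^{2\ell}q_\ell$$
subject to
$$r\in\Pi,\qquad q_\ell\ge7y_\ell\ \ (\ell<h),\qquad q_{|u|}\ge-y_{|u|}-4\rho_u(r)\ \ (u\text{ internal}),\tag{2}$$
$$\rho_u(r)+\sigma y_{|u|}\ge1\qquad((u,\sigma)\in\mathcal M).\tag{3}$$
The system (2) consists of at most $2\cdot3^h-1$ linear inequalities.

**Lemma 12.** For every marking, all optimal solutions have $r=r_{\pi(\mathcal M)}$. Some optimal solution also satisfies
$$\rho_u(r)\pm y_{|u|}\ge-\eta\qquad\text{for every internal }u.\tag{4}$$

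*Proof.* Let $\pi=\pi(\mathcal M)$. Fix $\ell$, and write $u=\pi|\ell$, $\omega=\pi_{\ell+1}$ and $\varrho=\rho_u(r)$. Every feasible point satisfies
$$q_\ell\ge\gamma_\omega-\kappa_\omega\varrho.\tag{5}$$
For $\omega=0$, average $q_\ell\ge7y_\ell$ and $q_\ell\ge-y_\ell-4\varrho$ with weights $\frac18$ and $\frac78$. For $\omega=-$, combine the second of these with $\varrho-y_\ell\ge1$. For $\omega=+$, combine the first with $\varrho+y_\ell\ge1$.

Summing (5) over the levels gives
$$F\ge Q_\pi(r)+\sum_{\ell<h}\delta^{2\ell}\gamma_{\pi_{\ell+1}}.$$
It remains to find a feasible point with $r=r_\pi$ that satisfies (4) and has equality in (5). Set $q_\ell=\gamma_\omega-\kappa_\omega\varrho$ and choose $y_\ell$ from the following table. The ranges of $\varrho$ come from Lemma 11 and $\eta\le\frac13$.

| $\omega$ | range of $\varrho$ | $y_\ell$ | $\varrho+y_\ell$ | $\varrho-y_\ell$ |
|---|---|---|---|---|
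| $0$ | $[-\eta/10,\eta/10]$ | $-\varrho/2$ | $\varrho/2$ | $3\varrho/2$ |
| $-$ | $[1/2,2/3]$ | $\varrho-1$ | $2\varrho-1\ge0$ | $1$ |
| $+$ | $[1,2]$ | $1-\varrho$ | $1$ | $2\varrho-1\ge1$ |

In each row $q_\ell=\max\{7y_\ell,-y_\ell-4\varrho\}$, and the last two columns verify (3) and (4) at $u$. Any other node $u'$ of length $\ell$ has $\rho_{u'}(r_\pi)\ge2\ge\varrho$. Since $|y_\ell|\le1$, the inequalities (2), (3) and (4) hold at $u'$ too. ∎

#### B.1.3 The task

Take $K$ copies $(r^b,y^b,q^b)$ of the variables, written collectively as $(r,y,q)$. Add a variable $t$ and the inequality
$$t\ge M_0+\sum_bF(r^b,y^b,q^b).\tag{6}$$
Choose $M_0$ so that the minimum of the right-hand side is non-negative for every choice of $K$ markings. Write (6) and the $K$ copies of (2) as affine inequalities $f_0(t,r,y,q)\ge0$. There are at most $2K3^h$ of them.

Add further variables $\tau\in\mathbb R$ and $v\in\mathbb R^m$ with $\sum_jv_j=0$. Let $E$ be the space of vectors $p=(v,\tau,t,r,y,q)$. The group $C_m\times C_2$ acts on $E$: the first factor shifts $v$, and the second negates $\tau$, $y$ and $q$. The input space is $\mathbb R^2\times E$, with the trivial action on $\mathbb R^2$. Thus $s=2K+3$ and $a=m+2Kh$.

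Let $v^i$ have $i$th coordinate $\eta-1$ and all other coordinates $2\eta$, so that its coordinates sum to zero. The *triggers* are
$$T_{i,\sigma}=(1,1,v^i,\sigma,0,0,0,0),\qquad i\le m,\ \sigma=\pm1.$$
Let $B$ be their common squared norm.

Define two families of affine functions on $E$, each of which is permuted by the group.

- The *structural* functions are $f_0(t,r,\sigma y,\sigma q)+M(1-\sigma\tau)$, for each $f_0$ above and $\sigma=\pm1$.
- The *bulk* functions are $f_{b,u,j,\sigma}(p)=\frac{2B}\eta\big(\rho_u(r^b)+\sigma y^b_{|u|}+v_j-\eta\big)$, for $b\le K$, internal $u$, $j\le m$ and $\sigma=\pm1$.

The constants $M$ and $L$ are chosen below, in that order. Let $D:E\to E$ fix $(v,\tau)$, multiply $t$ by $L$, and multiply $(r,y,q)$ by $L^2$. This map commutes with the group. To an affine function $f$ on $E$ associate the point
$$z_f=(1,\ B-1+f(0),\ D\nabla f).$$

Give each trigger mass $1/(2mn)$, each structural point mass $10m/n$ and each bulk point mass $1/n$. The total is at most $41mK3^h/n\le1$. Put the remaining mass on the point associated with $f=0$. This law of $Z$ is invariant. Every atom has first coordinate $1$, so we may take $\theta=e_1$.

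#### B.1.4 The trained classifier

Call a sample *good* if it contains every structural point and exactly one of its examples is a trigger, of the form $T_{i,+1}$. For a good sample, let $\mathcal M_b$ consist of the pairs $(u,\sigma)$ for which the bulk point with indices $(b,u,i,\sigma)$ is sampled.

**Lemma 13.** For suitable $M$ and $L$, the following holds on every good sample. If $\pi(\mathcal M_b)$ begins with $u0$, then $\bar w_n$ gives a negative score to all $2m$ bulk points with indices $(b,u,\cdot,\cdot)$.

*Proof.* Parametrise classifiers by $Bw=(c_1,c_2,D^{-1}p)$. In the variables $(c_1,c_2,p)$ the scores of the atoms do not depend on $L$, so the margin constraints define a fixed polyhedron. The objective is
$$\|(c_1,c_2,v,\tau)\|^2+L^{-2}t^2+L^{-4}\|(r,y,q)\|^2.$$
When $c_1=c_2=1$, we have
$$\langle Bw,z_f\rangle=B+f(p),\qquad\langle B\bar w,z_f\rangle=B+f(\bar p).\tag{7}$$
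By Lemma 10, as $L\to\infty$ the solution converges to the point obtained by minimising the three blocks in turn. We identify that point.

By Cauchy–Schwarz, the trigger's constraint forces the first block to have squared norm at least $B$. Equality holds only for $(c_1,c_2,v,\tau)=(1,1,v^i,1)$. With this first block, (7) turns the other sampled constraints into $f(p)\ge0$. These are of four kinds.

- Structural constraints with $\sigma=+1$ are exactly (2) and (6).
- Bulk constraints with $j=i$ are exactly (3), since $v_i-\eta=-1$.
- Bulk constraints with $j\ne i$ are instances of (4), since $v_j-\eta=\eta$.
- Structural constraints with $\sigma=-1$ read $f_0(t,r,-y,-q)+2M\ge0$.

In each copy take the optimal solution from Lemma 12 that satisfies (4), and choose $t$ with equality in (6). This meets the first three kinds. There are finitely many markings, so one large $M$ ensures that it always meets the fourth.

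The stated first block is therefore attainable, and hence is the minimiser. Minimising $|t|$ next forces every copy of the programme to be solved optimally. By Lemma 12, the limit has $r^b=r_{\pi(\mathcal M_b)}$ for all $b$.

Averaging preserves $r$ and sends $v$ and $y$ to zero. If $\pi(\mathcal M_b)$ begins with $u0$, then (7) and Lemma 11 show that the score of each of the $2m$ points, multiplied by $B$, tends to
$$B+\frac{2B}\eta\big(\rho_u(r^b)-\eta\big)\le-\frac45B.$$
There are finitely many samples, so one large $L$ serves for all of them. ∎

#### B.1.5 The expected error

With probability $\frac12(1-\frac1n)^{n-1}\ge\frac1{2e}$, exactly one example is a trigger and it has $\sigma=+1$. Condition on this trigger. The other $n-1$ examples are i.i.d., with mass $1/(n-1)$ on each bulk point and $10m/(n-1)$ on each structural point. Some structural point is missed with probability at most
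$$4K3^he^{-10m}\le4\cdot3^me^{-10m}<e^{-16}.$$

Fix $b$ and $\ell<h$. Determine the first $\ell$ letters of $\pi(\mathcal M_b)$ by revealing, one node at a time, which examples equal the two relevant bulk points. This inspects $2\ell$ atoms. At most $n-1$ examples remain unrevealed, and they are i.i.d. conditioned to avoid those atoms. Since $n\ge82\cdot3^h$, the next letter is $0$ with conditional probability at least
$$\Big(1-\frac2{n-1-2h}\Big)^{n-1}\ge e^{-3}.$$

So with probability at least $e^{-3}-e^{-16}>\frac1{21}$, the sample is good and this letter is $0$. Lemma 13 then gives a misclassified set of mass $2m/n$. Different pairs $(b,\ell)$ involve different bulk points, so
$$\mathbb ER(\bar w_n)\ge\frac1{2e}\cdot\frac{Kh}{21}\cdot\frac{2m}n\ge\frac{mKh}{60n}.\qquad∎$$

### B.2 Proof of Lemma 6

We may assume that every $x_i\ne0$ and that the claimed bound is below $1$. With $\alpha=a/N$, this implies $\alpha\le1/256$ and $ae^{-1/(8\alpha)}\le1/16$.

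**Rescaling.** Let $\Sigma_i=\int(gx_i)(gx_i)^\top d\lambda(g)$. For $\epsilon>0$, maximise
$$\alpha\sum_i\log t_i-\log\det M_\epsilon,\qquad M_\epsilon=\epsilon I_A+\sum_it_i\Sigma_i,$$
over $t\in(0,1]^N$. The maximum is attained, because the function tends to $-\infty$ as any $t_i\to0$.

At a maximiser, $t_i\operatorname{Tr}(M_\epsilon^{-1}\Sigma_i)\le\alpha$, with equality if $t_i<1$. These $N$ quantities sum to strictly less than $a=\alpha N$, so some $t_i$ equals $1$.

The matrix $M_\epsilon$ commutes with the group. Hence $(gx_i)^\top M_\epsilon^{-1}(gx_i)$ does not depend on $g$, and it equals $\operatorname{Tr}(M_\epsilon^{-1}\Sigma_i)$. Therefore
$$t_i(gx_i)(gx_i)^\top\preceq\alpha M_\epsilon\qquad\text{for all }g\text{ and }i.$$
Let $\epsilon\to0$ along a sequence on which $t$ converges. The limit $t\in[0,1]^N$ has $\max_it_i=1$ and satisfies the same inequality with $M=\sum_it_i\Sigma_i\ne0$.

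On the range of $M$, define $u_i=\sqrt{t_i}\,M^{-1/2}g_ix_i$. These vectors are independent and satisfy
$$\mathbb Eu_i=0,\qquad\sum_i\mathbb Eu_iu_i^\top=I,\qquad\|u_i\|^2\le\alpha.$$
The event in the lemma implies the event $\Omega$ that some unit vector $v$ in the range of $M$ has $\langle v,u_i\rangle\ge0$ for all $i$. To see this, apply $M^{1/2}$ to the separating vector and normalise.

**A second sample.** Let $(u_i')$ be an independent copy of $(u_i)$. Write $\xi_i=\langle v,u_i\rangle$ and $\xi_i'=\langle v,u_i'\rangle$, and set
$$H=\sum_i(u_iu_i^\top+u_i'u_i'^\top),\qquad\|v\|_*=\sum_i(|\xi_i|+|\xi_i'|),\qquad\varphi(x)=2x-|x|.$$
Let $\Omega'$ be the event that $H\succeq\frac12I$ and
$$\sup_{\|v\|_*\le1}\sum_i\big(\varphi(\xi_i)-\varphi(\xi_i')\big)\ge\tfrac12 .$$

Fix a first sample in $\Omega$ and a corresponding unit vector $v$. The sum $\sum_i\xi_i'$ has mean $0$ and variance $1$. By Chebyshev's inequality and Fact B, with probability at least $\frac12$ we have both $|\sum_i\xi_i'|\le2$ and $\sum_iu_i'u_i'^\top\succeq\frac12I$. In that case
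$$\|v\|_*\ge\alpha^{-1/2}\sum_i\xi_i'^2\ge8 .$$
Since every $\xi_i\ge0$, it follows that
$$\sum_i\big(\varphi(\xi_i)-\varphi(\xi_i')\big)=\|v\|_*-2\sum_i\xi_i'\ge\tfrac12\|v\|_* .$$
Thus $\mathbb P(\Omega)\le2\mathbb P(\Omega')$.

**Random swaps.** Exchange $u_i$ and $u_i'$ according to independent uniform signs $\sigma_i$. This preserves their joint law, the matrix $H$ and the norm $\|\cdot\|_*$. Fix the $2N$ vectors and assume $H\succeq\frac12I$. If $\Omega'$ holds after swapping, then
$$V=\sup_{\|v\|_*\le1}\Big|\sum_i\sigma_i\varphi(\xi_i)\Big|$$
or its primed counterpart is at least $\frac14$.

Let $y=\sum_i\sigma_iu_i$, and let $u$ range over all $2N$ vectors. The identity $\langle v,y\rangle=\sum_u\langle v,u\rangle\langle u,H^{-1}y\rangle$ gives
$$\sup_{\|v\|_*\le1}|\langle v,y\rangle|\le\max_u|\langle u,H^{-1}y\rangle|.$$
Each $\langle u,H^{-1}y\rangle$ is a linear combination of the signs whose squared coefficients sum to at most $u^\top H^{-1}u\le2\alpha$. Since $\varphi$ is $3$-Lipschitz, Fact C gives
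$$\mathbb E_\sigma e^{\tau V/6}\le4Ne^{\tau^2\alpha}.$$
Markov's inequality with $\tau=1/(48\alpha)$ yields $\mathbb P_\sigma(V\ge\frac14)\le4Ne^{-1/(2304\alpha)}$. The same bound holds for the primed quantity. Hence $\mathbb P(\Omega)\le16Ne^{-N/(2304a)}$, which implies the lemma. ∎
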